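# Dynamic Provisioning for Data Centers with Equal-Power Servers and Unequal Wear-and-Tear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For identical servers, Lu and Chen showed that dynamic provisioning needs no job migration, admits competitive ratios $2$ and $e/(e-1)$, and is solved exactly by looking one critical window ahead. We ask which of these conclusions survive when unit-capacity servers draw equal power but have arbitrary wear-and-tear costs. The best deterministic ratio previously known for $d$ distinct costs is $2d$. We show that the problem decomposes exactly, and online, into independent ski-rental problems with nested purchases. This gives a deterministic $2$-competitive algorithm that never migrates a job. In the worst case over fleets, no migration-free algorithm does better, even with randomization and any finite look-ahead. If migration is free, the optimal randomized ratio without look-ahead is $e/(e-1)$. With free migration and $\alpha\to\infty$ critical windows of look-ahead, the optimal deterministic and randomized ratios are $1+1/(2\alpha)$ and $1+1/(4\alpha)$, up to $O(\alpha^{-2})$. Hence *no finite window suffices for optimality*. Finally, for slotted workloads and servers with $p$ distinct power ratings, the optimal deterministic ratio is $2p$, however many wear-and-tear costs occur.

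## I. Introduction

An idle server draws roughly half of its peak power [2], so a data center can save energy by switching servers off when demand falls. Each off-on cycle, however, has a wear-and-tear cost, which accounts for hardware failure and service interruption [3]. Dynamic provisioning balances these two costs without knowing the future workload.

Lu and Chen [1] gave a simple solution for identical servers. Jobs go to the server that became empty last, and each server solves its own ski-rental problem. No job ever moves. Let $\Delta$ be the time in which an idle server spends the cost of one cycle. With look-ahead $\alpha\Delta$, $0\le\alpha\le1$, their deterministic and randomized ratios are $2-\alpha$ and $e/(e-1+\alpha)$. In particular, a window of length $\Delta$ is as good as full knowledge.

Servers that draw the same power need not be equally cheap to cycle. They may differ in age, in their disks, or in the state they must rebuild. This raises two questions:

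- Does a constant competitive ratio survive unequal wear-and-tear costs, and can it be achieved without migration?
- Do randomization and future workload information keep their value?

The closest results are due to Albers and Quedenfeld. For slotted workloads and $d$ server types, they obtain ratios $2d$ (deterministic) and $ed/(e-1)$ (randomized), and a deterministic lower bound of $2d$ [4]. That paper excludes any type that is dominated in both power and switching cost, which in our setting is every type but one. Their later algorithm [5] removes this restriction and keeps the ratio $2d$. For fractional models, the known guarantees grow with the switching costs or with the size of the system [6]–[8]. All these models let work move freely between servers.

We make the following contributions.

- For equal power and free migration, we reduce provisioning to independent *layer problems*. A simple *least-wear-first* rule turns any layer decisions into a server schedule, online and at no extra cost.
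- For equal power, we reduce the ratio $2d$ to $2$. Our algorithm does not migrate, although the offline optimum may. With free migration, randomization gives $e/(e-1)$.
- We show that migration, which is worthless for identical servers, now decides whether randomization and look-ahead help at all.
- For slotted workloads and arbitrary powers, we replace $2d$ by $2p$, where $p\le d$ counts only the distinct power ratings.

The table lists the optimal ratios for equal power, in the worst case over fleets.

| | Identical servers [1] | Unequal wear, free migration | Unequal wear, no migration |
|---|---|---|---|
| Deterministic, $\alpha=0$ | $2$ | $2$ | $2$ |
| Randomized, $\alpha=0$ | $\frac e{e-1}$ | $\frac e{e-1}$ | $2$ |
| Deterministic, $\alpha\ge1$ | $1$ | in $[1+\frac1{2\alpha+2},\,1+\frac1{2\alpha}]$ | $2$ |
| Randomized, $\alpha\ge1$ | $1$ | in $[1+\frac1{4\alpha+3},\,1+\frac1{4\alpha}]$ | $2$ |

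Section II states the problem, Section III solves it offline, and Section IV gives the online results. Section V concludes, and the appendix contains the proofs. All results are analytical.

## II. Problem Formulation

### A. Settings and Models

There are $n$ servers, each able to hold one job. Until Section IV-C they draw the same power when on, normalized to $1$. One on-off cycle of server $i$ costs $\beta_i$, charged when it is turned on. We number the servers so that $0\le\beta_1\le\dots\le\beta_n$, and put
$$\beta_0=0,\qquad \tau_k=\beta_k-\beta_{k-1},\qquad \Delta=\beta_n>0 .$$

A *step function* is right-continuous and piecewise constant, with finitely many jumps. The number of jobs present, $a(t)\in\{0,\dots,n\}$, is a step function that vanishes for $t<0$ and for large $t$. Simultaneous arrivals and departures are allowed. We consider two models:

- *No migration.* A job occupies one server from arrival to departure, as in the brick model of [1]. Its duration is not announced.
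- *Free migration.* Jobs may be moved at no cost, so only $a(t)$ matters.

An online algorithm with window $w=\alpha\Delta$ knows at time $t$ all arrivals and departures up to time $t+w$.

### B. Problem Formulation

A *schedule* is a step function $S(t)\subseteq[n]=\{1,\dots,n\}$ listing the servers that are on. It is empty for $t<0$ and for large $t$, and satisfies $|S(t)|\ge a(t)$. Its cost is
$$\mathrm{cost}(S)=\int|S(t)|\,dt+\sum_i\beta_i\cdot\#\{\text{times server $i$ is turned on}\}.$$
Let $\mathrm{OPT}$ be the least cost with free migration, and let $B=\int a(t)\,dt\le\mathrm{OPT}$. An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{OPT}$ on every workload fixed in advance.

**Remarks:** (i) Our upper bounds have no additive constant, and our lower bounds hold even if one is allowed. (ii) We use the all-off boundary condition, a special case of the one in [1].

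## III. Optimal Solution and Offline Algorithm

### A. Valleys and Layers

For $m\in[n]$, consider the maximal intervals on which $a(t)<m$. One of them extends to $-\infty$, and we call it the *initial interval* of $m$. The others have the form $[s,s')$ with $s'\le\infty$, and we call them *valleys of rim $m$*.

Valleys of different rims count as different even if they coincide as intervals. If two valleys intersect, the one with the lower rim is contained in the other. So the valleys containing a given time form a chain, which we order from inner to outer by rim.

**Layer Problem $\ell$**, for $\ell\in[n]$:

- Let $F=\{t:a(t)<\ell\}$. Choose an *off-set*: a set $O\subseteq F$ whose complement is a finite union of bounded intervals $[s,s')\subset[0,\infty)$.
- Each valley $v$ of rim $m\ge\ell$ carries a *toll* $c_v=\tau_{m-\ell+1}$. Valleys of lower rim are ignored. Let $\mathrm{toll}(O)$ be the total toll of the valleys that meet $O$.
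- Minimize $C_\ell(O)=|\mathbb R\setminus O|+\mathrm{toll}(O)$, where $|\cdot|$ denotes length.

The tolls of any chain add up to at most $\Delta$. Enlarging $O$ without meeting a new valley can only lower the cost. So every minimization over off-sets below has finitely many relevant candidates, and its minimum is attained.

### B. Structure of the Optimal Solution

Layers are not tied to particular servers. The following rule connects the two.

---
**Least-Wear-First Rule.** Given off-sets $O_1,\dots,O_n$, let $u(t)=\#\{\ell:t\notin O_\ell\}$, so that $u(t)\ge a(t)$.

- If fewer than $a(t)$ servers are on, turn on the lowest-numbered off servers until $a(t)$ are on.
- If more than $u(t)$ servers are on, turn off the lowest-numbered on servers until $u(t)$ are on.

---

The rule uses no future information, and it needs no consistency between the layers.

**Theorem 1.** *With free migration, $\mathrm{OPT}=\sum_\ell\min C_\ell$. Moreover, for arbitrary off-sets $O_1,\dots,O_n$, the least-wear-first rule produces a schedule of cost at most $\sum_\ell C_\ell(O_\ell)$.*

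*Proof:* See Appendix A.

### C. Intuitions and Observations

For identical servers only $\tau_1$ is nonzero. Layer $\ell$ then faces one ordinary ski-rental problem in each valley of rim $\ell$. These valleys are exactly the empty periods created by the dispatcher of [1].

With unequal wear, that dispatcher combined with break-even timers has unbounded ratio. Take two servers with $\beta_1=0$, and let server 2 be the last to empty. Very short jobs arriving every $\Delta/2$ keep it on indefinitely, although server 1 could serve them almost for free.

Always dispatching to the cheapest free server also fails. Let $\beta_j=N^j$ for a large integer $N$. At each positive integer time $t$, let a very short spike arrive whose height is the largest $j\le n$ such that $N^j$ divides $t$. Server $j$ is then needed every $N^j$ time units, so it costs about $1$ per unit time whether it idles or cycles. The total is about $n$. If server $n$ instead stays on and takes one job of every spike, each server $j<n$ is needed only every $N^{j+1}$ time units. The total falls to about $1+(n-1)/N$.

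Thus keeping one server on can save wear at many time scales at once. The nested tolls record these savings.

### D. Offline Algorithm Achieving the Optimum

Fix a layer and a parameter $z\ge0$.

---
**Bucket Procedure.** Each valley $v$ has an initially empty bucket of capacity $zc_v$. At time $t\in F$:

- If some valley containing $t$ has a bucket that is not full, stay on and pour at unit rate into the innermost such bucket.
- Otherwise, be off.

---

Let $O^z$ be the resulting off-set, which is computed online. Let $Y(z)=|F\setminus O^z|$ be the total amount poured. Let $\widehat O^z\supseteq O^z$ be the set of times $t\in F$ such that every valley containing $t$ has a full bucket *at the end of the run*.

**Lemma 2.** *We have $Y(z)=\min_O\{|F\setminus O|+z\cdot\mathrm{toll}(O)\}$, and $\widehat O^z$ attains the minimum.*

*Proof:* See Appendix B.

Write $B_\ell=|\mathbb R\setminus F|$, so that $\sum_\ell B_\ell=B$. Taking $z=1$ gives
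$$\min C_\ell=C_\ell(\widehat O^1)=B_\ell+Y(1)=|\mathbb R\setminus O^1|. \tag{1}$$
Together with Theorem 1, this solves the offline problem.

**Corollary 3.** *With free migration, the least-wear-first rule applied to the sets $\widehat O^1$ of all layers gives an optimal schedule.*

## IV. Online Provisioning with and without Look-Ahead

### A. Provisioning without Future Workload Information

---
**Algorithm U1.** Run the bucket procedure with $z=1$ in every layer, and apply the least-wear-first rule.

**Algorithm U2.** Do the same with $z$ drawn once from the density $e^z/(e-1)$ on $[0,1]$.

**Algorithm U3 (no migration).** Simulate U1 to obtain $S(t)$.

- Send each arriving job to any server of $S(t)$ that holds no job.
- Keep a server on exactly when it belongs to $S(t)$ or holds a job.

---

**Theorem 4.** *For equal power and arbitrary $\beta_1,\dots,\beta_n$:*

1. *With free migration, U1 costs at most $2\,\mathrm{OPT}-B$.*
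2. *With free migration, U2 is $e/(e-1)$-competitive.*
3. *U3 never migrates a job and is $2$-competitive.*

*Proof:* See Appendix C.

**Remarks:** (i) A single server with very short jobs is the repeated ski-rental problem, whose optimal deterministic and randomized ratios are $2$ and $e/(e-1)$ [10]. So these ratios cannot be improved. (ii) The slack $B$ in part 1 is exactly what pays for letting every job finish where it started.

### B. Provisioning with Future Workload Information

Without migration, U3 has the best worst-case ratio even among randomized algorithms with look-ahead.

**Theorem 5.** *For every $n\ge2$ there is a fleet of $n$ equal-power servers on which, for every finite window, no randomized migration-free algorithm has ratio below $2-1/n$. This holds even if the whole function $a(\cdot)$ is known in advance and the offline solution may not migrate.*

*Proof:* See Appendix D.

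With free migration, look-ahead does help. Fix a layer and $w>0$. Call each maximal interval $[s,f)$ of $\mathbb R\setminus O^1$ a *phase*. Starting from $b=s$, cut the phase into *blocks* $[b,b')$ with $b'=\min\{b+w,f\}$.

At time $b$, the window reveals $b'$, whether $b'=f$, and which of the valleys meeting the block contain $b'$. Call a valley *unpaid* if the layer was never off in it before $b$. For a candidate set $X\subseteq F\cap[b,b')$ of off times, define:

- $r(X)$: the length of $[b,b')\setminus X$, plus the tolls of the unpaid valleys that meet $X$ and do not contain $b'$;
- $\sigma(X)\in[0,\Delta]$: the total toll of the unpaid valleys that meet $X$ and contain $b'$.

The tolls in $\sigma(X)$ may have to be paid later in any case, so we discount them.

---
**Future-Aware Algorithms U4 and U5.** Each layer is off throughout $O^1$. In each block it is off on a set $X$ that minimizes $r(X)+\theta\sigma(X)$, where:

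- $\theta=0$ in the last block of a phase;
- in every other block, U4 takes $\theta=1/2$, and U5 draws a fresh $\theta$ uniformly from $[0,1]$.

Servers are switched by the least-wear-first rule.

---

**Theorem 6.** *Assume equal power, free migration and a window $\alpha\Delta>0$. Then U4 is $(1+\frac1{2\alpha})$-competitive and U5 is $(1+\frac1{4\alpha})$-competitive. There is a two-server fleet on which every deterministic algorithm has ratio at least $1+\frac1{2\alpha+2}$, and every randomized algorithm has ratio at least $1+\frac1{4\alpha+3}$.*

*Proof:* See Appendix E.

**Remarks:** (i) The bounds agree up to $O(\alpha^{-2})$. For small $\alpha$, Theorem 4 gives the better upper bounds. (ii) The critical window disappears because a server that is costly to cycle can serve a light load for arbitrarily long at no extra cost. Whether it was worth keeping on is revealed only afterwards.

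### C. Adapting the Algorithms to Slotted Workloads and Unequal Power

We now use the model of [4], with dominated types allowed. Server $i$ costs $P_i>0$ per slot. At the start of slot $t\le T$, the algorithm learns $a_t$ and chooses $S_t$ with $|S_t|\ge a_t$. It pays $P(S_t)+\beta(S_t\setminus S_{t-1})$, where $S_0=\emptyset$ and $P(\cdot),\beta(\cdot)$ denote sums over a set.

For each $t$, fix an optimal schedule for slots $1,\dots,t$, and let $L_t$ be the set it uses in slot $t$. This set can be computed online.

**Lemma 7.** *For any $J\subseteq[n]$, the servers of $J$ alone can serve the workload $q_t=|L_t\cap J|$ offline, at a cost no greater than the optimum of the original instance.*

*Proof:* See Appendix F.

We group the servers by power rating and give each group $J$ the workload $|L_t\cap J|$. Each group runs U1 or U2.

**Theorem 8.** *In the slotted model with at most $p$ distinct powers and arbitrary wear-and-tear costs, there is a deterministic $2p$-competitive algorithm and a randomized $ep/(e-1)$-competitive algorithm. Neither uses look-ahead, and without look-ahead the deterministic ratio is optimal.*

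*Proof:* See Appendix G.

**Remarks:** Suppose all powers lie within a factor $\kappa$ of one another. (i) Rounding them down to the form $2^j\min_iP_i$ loses a factor of at most $2$. This gives a deterministic ratio of $4(1+\log_2\kappa)$ for any number of types. (ii) Without migration, Appendix D gives a lower bound of $1+\kappa(1-1/n)$ with only two powers. So part 3 of Theorem 4 needs a restriction on the powers.

### D. Comparison with Earlier Techniques

Valleys are a nested version of the critical segments of [1]. For identical servers, slicing the workload into unit layers appears in [9]. The new step is Theorem 1, in which a layer pays wear *increments* for the valleys above it and corresponds to no fixed server. Its proof uses lazy tracking, in the spirit of [3].

A single layer is a ski-rental problem with a submodular purchase cost. The ratio $e/(e-1)$ is known for problems of that kind [12], [13], and we claim no novelty for it. The buckets are a standard primal-dual device, and their random scaling follows [10], [11]. The random linear terminal cost in U5 resembles the functional Steiner point of [15].

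Following the last state of a prefix optimum is the idea of [4], [5], where the resulting cost is bounded one type at a time. Lemma 7 bounds it for an arbitrary set of servers. Its proof uses a flow formulation, as [14] does for the offline problem.

## V. Concluding Remarks

For equal-power servers, the deterministic ratio $2$ of [1] survives arbitrary wear-and-tear costs, still without migration. In the worst case, randomization and look-ahead help only if jobs can move, and even then no finite window achieves the optimum.

We have not determined the exact ratios with free migration for a fixed $\alpha>0$. It would also be interesting to know how the randomized ratio passes from $e/(e-1)$ to $2$ as the cost of a migration grows.

## Appendix

### A. Proof of Theorem 1

For a schedule $S$, let $y_k(t)=|S(t)\cap\{k,\dots,n\}|$. Let $N_k$ count the turn-ons of servers $k,\dots,n$, which equals the number of their turn-offs. Then
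$$\mathrm{cost}(S)=\int|S|+\sum_k\tau_kN_k. \tag{2}$$
For off-sets $O_1,\dots,O_n$ and $\ell\le n-k+1$, let $h_{\ell,k}$ count the valleys of rim $\ell+k-1$ that meet $O_\ell$. With $H_k=\sum_\ell h_{\ell,k}$,
$$\sum_\ell C_\ell(O_\ell)=\int u+\sum_k\tau_kH_k. \tag{3}$$

*From a schedule to off-sets.* Given $S$, take $O_\ell=\{t:|S(t)|<\ell\}$, so that $u=|S|$. Note that $a-k+1\le y_k\le|S|$.

Suppose a valley $[s,s')$ of rim $\ell+k-1$ meets $O_\ell$. Then $y_k\ge\ell$ just before $s$, and $y_k<\ell$ somewhere in the valley. So $y_k$ jumps from at least $\ell$ to below $\ell$ at some time in the valley. Valleys of one rim are disjoint, so there are at least $h_{\ell,k}$ such jumps.

Summing over $\ell$, the total decrease of $y_k$ is at least $H_k$. Hence $N_k\ge H_k$, and (2), (3) give $\mathrm{cost}(S)\ge\sum_\ell\min C_\ell$.

*From off-sets to a schedule.* Let $S$ be produced by the least-wear-first rule. Since $a\le|S|\le u$, it suffices to show $N_k\le H_k$ for each $k$.

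Let $g(t)$ count the indices $\ell\in[n-k+1]$ for which $t$ lies neither in the initial interval of $\ell+k-1$ nor in a valley of rim $\ell+k-1$ that meets $O_\ell$. The indicator of index $\ell$ vanishes for negative and for large $t$, and it falls exactly $h_{\ell,k}$ times. So the total variation of $g$ is at most $2H_k$.

Every $\ell\le a(t)-k+1$ is counted in $g(t)$. If $t\in O_\ell$, then $a(t)<\ell+k-1$, so $t$ lies in the initial interval or in a valley meeting $O_\ell$, and $\ell$ is not counted. Therefore
$$a(t)-k+1\le g(t)\le u(t).$$

If $y_k$ rises at $t$, then servers $1,\dots,k-1$ are all on afterwards, so $y_k(t)=a(t)-k+1\le g(t)$. If $y_k$ falls at $t$, they are all off afterwards, so $y_k(t)=u(t)\ge g(t)$. In all cases $y_k(t)$ lies between $y_k(t^-)$ and $g(t)$. Hence
$$|y_k(t)-y_k(t^-)|+|y_k(t)-g(t)|\le|y_k(t^-)-g(t^-)|+|g(t)-g(t^-)|.$$
Summing over all jump times shows that the total variation of $y_k$ is at most that of $g$. The rule never turns servers on and off at the same instant, so the total variation of $y_k$ equals $2N_k$. Thus $N_k\le H_k$.

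Applying this to optimal off-sets gives $\mathrm{OPT}\le\sum_\ell\min C_\ell$. ∎

### B. Proof of Lemma 2

Let $Q=F\setminus O^z$ be the set of pouring times, and let $O$ be any off-set. Whatever is poured at a time in $O$ enters a valley that meets $O$. Hence
$$Y(z)=|Q\setminus O|+|Q\cap O|\le|F\setminus O|+z\cdot\mathrm{toll}(O). \tag{4}$$

Now take $O=\widehat O^z$. Since $O\supseteq O^z$, we have $Q\setminus O=F\setminus O$.

Let $v$ be a valley that meets $O$. Then $v$ and all higher-rim valleys containing it end up full. At any time $t$ when we pour into $v$, the lower-rim valleys containing $t$ are already full. So $t\in O$, and the whole content $zc_v$ of $v$ is poured during $O$. Summing over such $v$ gives $|Q\cap O|\ge z\cdot\mathrm{toll}(O)$, so (4) is an equality. ∎

### C. Proof of Theorem 4

Fix a layer. Since $O^z\subseteq\widehat O^z$,
$$C_\ell(O^z)\le B_\ell+Y(z)+\mathrm{toll}(\widehat O^z). \tag{5}$$

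*Part 1.* Lemma 2 gives $\mathrm{toll}(\widehat O^1)\le Y(1)$. By (1) and (5), $C_\ell(O^1)\le2\min C_\ell-B_\ell$. Sum over the layers and apply Theorem 1.

*Part 2.* By Lemma 2, $Y$ is a minimum of finitely many affine functions, and $Y(0)=0$. The affine function belonging to $\widehat O^z$ touches $Y$ from above at $z$. So $\mathrm{toll}(\widehat O^z)=Y'(z)$ for all but finitely many $z$. By (5) and (1),
$$\mathbb E\,C_\ell(O^z)\le B_\ell+\int_0^1\frac{e^z\,(Y(z)+Y'(z))}{e-1}\,dz=B_\ell+\frac e{e-1}Y(1)\le\frac e{e-1}\min C_\ell .$$
Again sum over the layers and apply Theorem 1.

*Part 3.* At each event time, process the departures, update $S$, and then place the arrivals. If $j$ jobs arrive, then $a(t)-j$ servers hold older jobs. Since $|S(t)|\ge a(t)$, at least $j$ servers of $S(t)$ are free, so the placement is possible.

Jobs are placed only on servers of $S(t)$. So U3 turns a server on only when that server enters $S$, and its wear-and-tear cost is at most that of U1. It runs at most $|S(t)|+a(t)$ servers, so its energy exceeds that of U1 by at most $B$. By part 1, it costs at most $2\,\mathrm{OPT}$. ∎

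### D. Proof of Theorem 5

Let server $n$ have power $1$ and $\beta_n=\Delta$. Let the other servers have power $\kappa\ge1$ and $\beta_i=0$. The theorem is the case $\kappa=1$.

At time $0$, $n$ jobs arrive. At time $t_0=w+1$ all of them leave except one *survivor*, chosen uniformly at random. There follow $M$ periods of length $\Delta$. During the last $\varepsilon$ time units of each period, $n-1$ further jobs are present. The survivor leaves at the end of the last period. The function $a(\cdot)$ does not depend on which job survives.

The placement at time $0$ is independent of the choice of survivor. So with probability $1-1/n$ the survivor is not on server $n$, and its server then costs $\kappa M\Delta$ over the periods.

Server $n$ must be on at the end of every period. In each period it is therefore either on throughout or turned on at least once, which costs at least $\Delta$. The expected online cost is thus at least $M\Delta\,(1+\kappa(1-1/n))$.

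Offline, place the survivor on server $n$, and run the other servers only when they hold jobs. This uses no migration and costs at most $\kappa nt_0+\Delta+M\Delta+\kappa nM\varepsilon$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

### E. Proof of Theorem 6

We first bound the loss in one block.

**Lemma 9.** *Let $G$ be nondecreasing and $1$-Lipschitz on $[0,\Delta]$. Let $X_\theta$ minimize $r+\theta\sigma$, let $X^*$ be any candidate, and put*
$$R(\theta)=r(X_\theta)+G(\sigma(X_\theta))-r(X^*)-G(\sigma(X^*)).$$
*Then $R(1/2)\le\Delta/2$ and $\int_0^1R(\theta)\,d\theta\le\Delta/4$.*

*Proof:* The set $X_{1/2}$ minimizes $r+\sigma/2$, and the function $G(x)-x/2$ is $\frac12$-Lipschitz on $[0,\Delta]$. This gives the first bound.

For the second, let
$$\psi(\theta)=\min_X\{r(X)+\theta\sigma(X)\}-r(X^*)-\theta\sigma(X^*).$$
This function is nonpositive, concave and piecewise linear. Except at finitely many points, $\psi'(\theta)=\sigma(X_\theta)-\sigma(X^*)$. At such a point $r(X_\theta)-r(X^*)=\psi-\theta\psi'$, and the assumptions on $G$ give
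$$R\le\psi-\theta\psi'+(\psi')^+ .$$
Concavity gives $\int_0^1(\psi')^+=\max_{[0,1]}\psi-\psi(0)\le-\psi(0)$. Also $\int_0^1\psi=\psi(0)+\int_0^1(1-\theta)\psi'$. Therefore
$$\int_0^1R\le\int_0^1(1-2\theta)\psi'\,d\theta=\int_0^1(1-2\theta)\,\sigma(X_\theta)\,d\theta\le\Delta\int_0^{1/2}(1-2\theta)\,d\theta=\frac\Delta4 .\qquad∎$$

*Upper bounds.* Fix a layer. Let $\Phi(t)$ be the least value of $C_\ell(O)$ over off-sets $O\supseteq O^1$ that agree with the algorithm before time $t$. Since $\widehat O^1\supseteq O^1$, we have $\Phi(0)=\min C_\ell$. The value of $\Phi$ does not change outside the phases, and after the last phase it equals the algorithm's layer cost.

Consider a block $[b,b')$ and condition on all earlier choices. For $O$ as in the definition of $\Phi(b)$, write $X=O\cap[b,b')$ and $Z=O\cap[b',\infty)$. Define $\sigma(Z)$ in the same way as $\sigma(X)$.

A valley that does not contain $b'$ lies wholly before or wholly after $b'$. The unpaid valleys that contain $b'$ form a chain, and those met by any given set form an outer segment of it. Consequently
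$$C_\ell(O)=K+r(X)+r'(Z)+\max\{\sigma(X),\sigma(Z)\}.$$
Here $K$ is the cost incurred before $b$. The term $r'(Z)$ is the on-time from $b'$ onwards, plus the tolls of the valleys that begin after $b'$ and meet $Z$.

The admissible sets $Z$ do not depend on $X$, and the function
$$G(x)=\min_Z\big\{r'(Z)+\max\{x,\sigma(Z)\}\big\}$$
is nondecreasing and $1$-Lipschitz. Taking $X^*$ to minimize $r+G\circ\sigma$, we obtain $\Phi(b')-\Phi(b)=R(\theta)$.

In the last block of a phase, $b'\in O^1$, so every $Z$ meets the whole chain. Then $G(\sigma(X))$ does not depend on $X$, and the choice $\theta=0$ leaves $\Phi$ unchanged. In any other block, Lemma 9 bounds the increase by $\Delta/2$ for U4, and the expected increase by $\Delta/4$ for U5.

These other blocks do not depend on the random choices. They have length $w$ and are disjoint subsets of $\mathbb R\setminus O^1$, so by (1) there are at most $\min C_\ell/w$ of them. Summing over blocks and layers and applying Theorem 1 proves both upper bounds.

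*Lower bounds.* Take $n=2$, $\beta_1=0$ and $\beta_2=1$, so that $w=\alpha$. A *spike* is an interval of length $\varepsilon$ with $a=2$. The workload consists of $M+1$ spikes separated by $M$ rounds, each of one of two kinds:

- A *short* round has $a=0$ for time $1/2$, and then $a=1$ for time $\alpha$.
- A *long* round is a short round followed by $a=0$ for time $1$.

Charge to a round its energy and any turn-on of server 2 during it or at its right endpoint. Offline, a short round costs $\alpha+1/2$, by using server 2 throughout. A long round costs $\alpha+1$, by cycling server 2 and using server 1. The spikes and the first turn-on add $1+2\varepsilon(M+1)$.

Let $E$ be the event that the online algorithm has server 2 off at some time in the first half-unit of a given round. During that half-unit the window does not reveal the kind of the round. So $E$ depends only on the earlier rounds and the random bits.

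If $E$ occurs, the round costs at least $\alpha+1$. Otherwise a short round costs at least $\alpha+1/2$. A long round then costs at least $\alpha+3/2$, because server 2 either idles through the last unit or is turned on again.

Against a deterministic algorithm, make the round short exactly when $E$ occurs. The algorithm then loses at least $1/2$ in every round, while the offline cost of the round is at most $\alpha+1$.

Against a randomized algorithm, choose the kinds by independent fair coins. The expected cost per round is at least $\alpha+1$ online, and it is $\alpha+3/4$ offline.

Letting $M\to\infty$ and $\varepsilon\to0$ gives the two bounds. ∎

### F. Proof of Lemma 7

For $A\subseteq[n]$, define the *$A$-cost* of a schedule for slots $1,\dots,t$ as its cost plus $\beta(A\setminus S_t)$. Let $W_t(A)$ be the least $A$-cost. It is nondecreasing in $A$, and $W_0(A)=\beta(A)$. For $A\subseteq J$, define $W^J_t(A)$ in the same way for the servers $J$ and the workload $q$.

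*Step 1. For $A\subseteq J$, some schedule attaining $W_t(A)$ has $|S_t\cap J|\ge q_t$.*

Form a network with nodes $h_0,\dots,h_t$ and nodes $(i,s)$ for $i\in[n]$, $0\le s<t$. Identify every $(i,t)$ with $h_t$. The arcs are:

- *run arcs* $(i,s-1)\to(i,s)$ of capacity $1$ and cost $P_i$, for $1\le s\le t$;
- arcs $h_s\to(i,s)$ of cost $\beta_i$ and $(i,s)\to h_s$ of cost $0$, for $0\le s<t$;
- *return arcs* $h_s\to h_{s-1}$ of cost $0$ and lower bound $a_s$, for $1\le s\le t$.

In a feasible integer circulation, the flow on return arc $s$ equals the number of run arcs used in slot $s$. So the run arcs describe a feasible schedule of no greater cost. Conversely, each schedule comes from a circulation of equal cost. We define the $A$-cost of a circulation by again adding $\beta(A\setminus S_t)$.

Let $\xi$ be the minimum-cost circulation belonging to the schedule that defines $L_t$. Among the integer circulations of least $A$-cost, let $\zeta$ use the most servers of $J$ in slot $t$. Suppose it uses fewer than $q_t$.

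By flow decomposition [16], $\zeta-\xi$ is a sum of simple signed unit cycles, each agreeing in sign with $\zeta-\xi$ on every arc it uses. For each such cycle $\gamma$, both $\xi+\gamma$ and $\zeta-\gamma$ are feasible.

Some $\gamma$ has negative total flow on the slot-$t$ run arcs of $J$. These arcs all enter $h_t$, so a simple cycle uses at most two of them, and uses two only with opposite signs. Hence $\gamma$ uses exactly one of them, with flow $-1$, say that of server $i\in J$.

Since $\xi$ has minimum cost, $\gamma$ has nonnegative cost. So $\zeta-\gamma$ costs no more than $\zeta$. In slot $t$ it uses the same servers of $J$ as $\zeta$, together with $i$. As $A\subseteq J$, its $A$-cost is no greater either. This contradicts the choice of $\zeta$.

*Step 2. For all $A\subseteq J$, $W^J_t(A)\le W_t(A)$.*

We use induction on $t$, with equality at $t=0$. Take the schedule from Step 1, and let $D=S_t\cap J$. Then
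$$\begin{aligned}W_t(A)&\ge W_{t-1}(S_t)+P(S_t)+\beta(A\setminus S_t)\\&\ge W_{t-1}(D)+P(D)+\beta(A\setminus D)\\&\ge W^J_{t-1}(D)+P(D)+\beta(A\setminus D)\;\ge\;W^J_t(A),\end{aligned}$$
where the last inequality uses $|D|\ge q_t$. The lemma is the case $t=T$, $A=\emptyset$. ∎

### G. Proof of Theorem 8

Consider a group $J$ of equal power, with its costs rescaled so that this power is $1$. View its workload as a step function equal to $q_t$ on $[t-1,t)$ and to zero outside $[0,T)$. At the start of slot $t$, simulate U1 or U2 through the slot, and use the set it holds just before time $t$.

This set has at least $q_t$ servers. In the interior of a slot the simulation only turns servers off, so the slotted schedule uses no more energy than the simulation. It also makes no more turn-ons, since it samples the simulated schedule.

The continuous-time optimum for $q$ is at most the slotted one. By Theorem 4 and Lemma 7, the group therefore pays at most $2$ times the optimum of the original instance, or $e/(e-1)$ times in expectation.

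The workloads of the groups add up to $|L_t|\ge a_t$, so their schedules together are feasible. Summing over at most $p$ groups gives the upper bounds.

Finally, Albers and Quedenfeld [4] prove that in this model no deterministic online algorithm has ratio below $2d$ for $d$ server types. Their instances with $d=p$ have at most $p$ distinct powers. ∎
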